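\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\HH}{\widehat H^0}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\title{Controllability Problems for the Heat Equation on a Half-Space with Infinitely Many Randomly Placed Point-Wise Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

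\begin{abstract}
We study the system $w_t=\Delta w+\sum_n u_n(t)\delta(x-s_n)$ on a half-space of $\R^d$, $d\ge2$, with the homogeneous Neumann condition. Initial states belong to $L^2$, and controls are bounded in time and square summable over unit cubes. The points $s_n$ are independent and uniformly distributed in the half-shells $r_n\le|x|\le2r_n$, where $1\le r_n\to\infty$ is an arbitrary sequence. The following assertions are proved to hold with probability one. The system is approximately controllable if and only if the M\"untz-type series $\sum|s_n|^{1-d}$ diverges. If the number of radii $r_n\le R$ is $O(R^{2d-2})$, then no nonzero state can be steered to zero, so the end state determines the initial state and all the controls. If, for some $p>d$ and all large $R$, the interval $(R/2,R]$ contains at least $R^{2d-2}\ln^pR$ radii, then every state can be steered to zero in any time. For $r_n=n^{1/a}$, this settles both controllability problems for every $a>0$, including the critical values $a=d-1$ and $a=2d-2$.

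\smallskip\noindent
\emph{Key words:} heat equation, approximate controllability, null-controllability, point-wise control, half-space, backward uniqueness.
\end{abstract}

\section{Introduction}\label{s1}

This paper asks how many point sources are needed to control the heat equation on a half-plane or a half-space. For distributed controls on $\R^d$, null-controllability is equivalent to thickness of the control set \cite{EV,WWZZ}. Sufficient conditions for sets of measure zero, in terms of Hausdorff contents, are given in \cite{GLMO,HWW}. Much less is known about discrete sets in unbounded domains.

One well-chosen point is enough for null-controllability on an interval \cite{Dol}, whereas no finite set is enough in a bounded domain of dimension $d\ge2$ (see \cite[Proposition 3.3]{GLMO}). Observation from discrete sets in the whole space has been studied for non-negative solutions \cite{WZZ}, for approximate recovery from a fine lattice \cite{WWZ}, and for band-limited data on the line \cite{AGH}.

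Fardigola and Khalina \cite{FKh} considered a half-plane with one point-wise control in the Neumann condition. They proved that the closure of the set reachable from $0$ consists exactly of the radial functions, and that no nonzero $L^2$ state is null-controllable. The second assertion belongs to a line of negative results for boundary controls, due to Micu and Zuazua \cite{MZ1,MZ2} and to Escauriaza, Seregin, and \v Sver\'ak \cite{ESS}. These results rely on a whole half-space being free of sources.

The first assertion links point-wise control to approximation by sums of radial functions with prescribed centres. Agranovsky and Quinto \cite{AQ} solved this problem in the plane for locally uniform convergence. Agranovsky, Berenstein, and Kuchment \cite{ABK} studied it in $L^p$ when the centres fill a closed surface.

Thus \cite{FKh} exhibits two obstructions to controllability, and we want to know when each of them disappears as sources are added. Let $d\ge2$ and $x=(x_1,x')\in\R\times\R^{d-1}$. We deal with the system
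\begin{align}
&w_t=\Delta w+\sum_{n=1}^\infty u_n(t)\delta(x-s_n),&&x_1>0,\ t\in(0,T),\label{eq}\\
&w_{x_1}(0,x',t)=0,&&t\in(0,T),\label{bc}\\
&w(x,0)=w^0(x),&&x_1>0.\label{ic}
\end{align}
The answer cannot depend on the number of sources alone for every configuration (Example \ref{ex3}), so we look for the answer for almost every configuration. We fix any sequence $1\le r_1\le r_2\le\cdots$ tending to infinity and put
\[
N(R)=\#\{n\mid r_n\le R\}.
\]
The points $s_n$ are independent, and $s_n$ is uniformly distributed in $\{r_n\le|x|\le2r_n,\ x_1>0\}$.

Section \ref{s2} contains the notation and two known inequalities.

In Section \ref{s3}, we pass to the even extension of \eqref{eq}--\eqref{ic} and state the main results. Almost surely,
\begin{enumerate}
\item[1)] the system is approximately controllable iff $\sum|s_n|^{1-d}=\infty$ (Theorem \ref{thA});
\item[2)] if $N(R)=O(R^{2d-2})$, no nonzero state is null-controllable in any time (Theorem \ref{thB});
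\item[3)] if $N(R)-N(R/2)\ge R^{2d-2}\ln^pR$ for some $p>d$ and all large $R$, every state is null-controllable in every time (Theorem \ref{thC}).
\end{enumerate}
The first result needs no regularity of the radii. The third shows that the exponent in the second cannot be increased.

Section \ref{s4} contains all the probabilistic arguments, and Section \ref{s5} gives examples. The main theorems are deduced in Section \ref{s6}.

Our starting point, as in \cite{FKh}, is the restriction of the Fourier transform to spheres. Several other tools are borrowed. The sufficiency in Theorem \ref{thA} resembles the analysis of the randomized Kaczmarz method \cite{SV}. The necessity uses a trace comparison of the kind used by Landau \cite{Lan} and by Ramanathan and Steger \cite{RS}. What makes it applicable here is an embedding of the sources into a set that is stationary along the boundary. Theorem \ref{thB} rests on auxiliary polynomials, found by counting dimensions as in transcendence theory, which isolate one source from all the others in a large ball. Theorem \ref{thC} combines random sampling (cf.\ \cite{BG}) with resolvent conditions and transmutation \cite{BZ,Mil} and the Lebeau--Robbiano iteration \cite{LR}.

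\section{Notation and preliminary results}\label{s2}

We write $\widehat f$ for the unitary Fourier transform, $\|\cdot\|$ for the norm of $L^2(\R^d)$, $H^m$ for the Sobolev spaces on $\R^d$, and $\langle\cdot,\cdot\rangle$ for the bilinear pairing. Put $x^*=(-x_1,x')$. The subspace of $L^2(\R^d)$ formed by the functions even in $x_1$ is denoted by $\HH$. The space of $f\in L^2(\R^d)$ with $\widehat f$ supported in $\{|\xi|\le K\}$ is denoted by $PW_K$, and $|D|=\sqrt{-\Delta}$. A number $R=2^j$, $j\in\mathbb N$, is called dyadic. Positive constants $c$, $C$ may change from line to line.

For a measure $\mu$ on $\R^d$, put
\[
[\mu]=\Big(\sum_{m\in\Z^d}|\mu|\big(m+[0,1]^d\big)^2\Big)^{1/2}.
\]
The Sobolev embedding on each cube gives
\begin{equation}\label{emb}
\int|\phi|\,d|\mu|\le C[\mu]\,\|\phi\|_{H^d},\qquad\text{hence}\quad\|\mu\|_{H^{-d}}\le C[\mu].
\end{equation}

Let $\Sp$ be the unit sphere with the normalized measure $d\omega$. The inner product and the norm of $L^2(\Sp)$ carry the subscript $\Sp$. For $k>0$ and $x\in\R^d$, put
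\[
e_{k,x}(\omega)=e^{-ik\omega\cdot x},\qquad\omega\in\Sp .
\]
For a countable set $X$, let $\Pi_{k,X}$ be the orthogonal projection of $L^2(\Sp)$ onto the closed span of $\{e_{k,x}\mid x\in X\}$. The Gram--Schmidt process shows that $\Pi_{k,X}g$ is a Borel function of $k$ and of the points of $X$.

We need the Remez inequality of Brudnyi and Ganzburg.

\begin{proposition}[\cite{BrG}]\label{remez}
Let $B\subset\R^d$ be a convex body, $E\subset B$ a set of positive measure, and $Q$ a polynomial of degree at most $m$. Then $\sup_B|Q|\le(4d|B|/|E|)^m\sup_E|Q|$.
\end{proposition}

The complex case follows from the real one by considering $\re(e^{i\theta}Q)$. We also need a form of the matrix Bernstein inequality.

\begin{proposition}\label{bern}
Let $y_n$ be finitely many independent random vectors in a separable Hilbert space with $\|y_n\|^2\le B$. Let $Y=\sum y_n\otimes y_n$ satisfy $\|\E Y\|\le1$. If $2\sqrt B\le t\le1$, then
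\[
\Prob\big(\|Y-\E Y\|>t\big)\le8(1+\tr\E Y)\,e^{-t^2/(3B)}.
\]
\end{proposition}

In finite dimension, this is \cite[Theorem 7.7.1]{Tro} applied to $\pm(Y-\E Y)$. Indeed, the centred summands have norm at most $B$, and their total variance is at most $B\,\E Y$. The latter is dominated by a matrix of norm $B$ and trace at most $B(1+\tr\E Y)$. The general case follows by compressing to an increasing sequence of finite-dimensional subspaces.

\section{Problem formulation and main results}\label{s3}

We understand \eqref{eq}--\eqref{ic} through the even extension $W$ of $w$:
\begin{equation}\label{sys}
W_t=\Delta W+\mu_u(t),\qquad W(0)=W^0\in\HH,\qquad\mu_u(t)=\sum_{n}u_n(t)\big(\delta_{s_n}+\delta_{s_n^*}\big).
\end{equation}
This system makes sense for any locally finite set of points. A point on the boundary gives, up to sign, the Neumann control of \cite{FKh}.

Replacing $s_n$ by $s_n^*$ does not change \eqref{sys}. Therefore, in all probabilistic statements, we take $s_n$ independent and uniformly distributed in the full shells
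\[
A_n=\{x\in\R^d\mid r_n\le|x|\le2r_n\}.
\]
We write $S=\{s_n\}$ and $S^*=\{s_n^*\}$. Almost surely all these points are distinct.

A sequence $u=(u_n)$ of measurable functions on $(0,T)$ is called a \emph{control} if $[\mu_u(t)]$ is essentially bounded. In particular, $\sup_n\|u_n\|_{L^\infty(0,T)}<\infty$. By \eqref{emb}, system \eqref{sys} has the unique solution
\[
W(t)=e^{t\Delta}W^0+\int_0^te^{(t-t')\Delta}\mu_u(t')\,dt'
\]
in $C([0,T];H^{-d})$. For $\phi\in H^d$ even in $x_1$, it satisfies
\begin{equation}\label{dual}
\langle W(T),\phi\rangle=\langle W^0,e^{T\Delta}\phi\rangle+2\sum_n\int_0^Tu_n(T-t)\,(e^{t\Delta}\phi)(s_n)\,dt .
\end{equation}
Let $\mathcal R_T(W^0)$ be the set of those end states $W(T)$ that belong to $\HH$.

\begin{definition}
System \eqref{sys} is \emph{approximately controllable} in time $T$ if $\mathcal R_T(0)$ is dense in $\HH$. Equivalently, $\mathcal R_T(W^0)$ is dense for every $W^0\in\HH$. A state $W^0$ is \emph{null-controllable} in time $T$ if $0\in\mathcal R_T(W^0)$.
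\end{definition}

\begin{proposition}\label{crit}
For any locally finite set of points and any $T>0$, system \eqref{sys} is approximately controllable in time $T$ iff there is no nonzero $f\in\HH$ such that
\begin{equation}\label{ann}
\big(\widehat f(k\,\cdot),e_{k,s_n}\big)_{\Sp}=0\quad\text{for all $n$ and almost all }k>0.
\end{equation}
\end{proposition}

\begin{proof}
For $t>0$, we have
\[
(e^{t\Delta}f)(x)=c\int_0^\infty e^{-tk^2}\big(\widehat f(k\,\cdot),e_{k,x}\big)_{\Sp}\,k^{d-1}dk.
\]
By analyticity in $t$ and uniqueness for the Laplace transform, \eqref{ann} means that $(e^{t\Delta}f)(s_n)=0$ for all $n$ and $t\in(0,T)$.

A control with one nonzero component, vanishing near $T$, produces an end state in $\HH$. Using these controls, we see that every $f\in\HH$ annihilating $\mathcal R_T(0)$ satisfies \eqref{ann}. Conversely, let $f\ne0$ satisfy \eqref{ann}. Restricting $\widehat f$ to a large ball centred at $0$, we may assume that $f\in H^d$. Then $f$ annihilates $\mathcal R_T(0)$ by \eqref{dual}.
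\end{proof}

In particular, approximate controllability does not depend on $T$.

\subsection{Approximate controllability}

\begin{theorem}\label{thA}
If $\sum_nr_n^{1-d}=\infty$, then system \eqref{sys} is almost surely approximately controllable. If $\sum_nr_n^{1-d}<\infty$, then almost surely it is not.
\end{theorem}

Since $r_n\le|s_n|\le2r_n$, the series can be replaced by $\sum|s_n|^{1-d}$. This theorem and the next two are proved in Section \ref{s6}.

\subsection{Lack of controllability to the origin}

\begin{theorem}\label{thB}
Let $N(R)=O(R^{2d-2})$. Then almost surely the following holds for all $T>0$, all $W^0\in\HH$, and all controls $u$: if $W(T)=0$, then $W^0=0$ and $u=0$.
\end{theorem}

By linearity, under this assumption the end state determines both the initial state and every function $u_n$.

\begin{remark}
The proof uses only that the points $s_n\in A_n$ are independent and that their densities have a common bound. So it also covers the points $m\in\Z^d$, $m_1\ge2$, displaced independently and uniformly within balls of any fixed radius at most $1/2$.
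\end{remark}

\subsection{Controllability to the origin}

\begin{theorem}\label{thC}
Suppose that, for some $p>d$,
\begin{equation}\label{many}
N(R)-N(R/2)\ge R^{2d-2}\ln^pR\quad\text{for all large }R.
\end{equation}
Then almost surely every $W^0\in\HH$ is null-controllable in every time $T>0$.
\end{theorem}

Theorems \ref{thB} and \ref{thC} are separated by a logarithmic factor. We do not determine the behaviour in between.

\section{Properties of the set $S$}\label{s4}

\subsection{Completeness on spheres}

\begin{theorem}\label{compl}
If $\sum r_n^{1-d}=\infty$, then almost surely $\Pi_{k,S}=I$ for almost all $k>0$.
\end{theorem}

\begin{proof}
Fix $k>0$ and a spherical harmonic $Y$ of degree $\ell$ with $\|Y\|_\Sp=1$. Put
\[
g_n=Y-\Pi_{k,\{s_1,\dots,s_n\}}Y,\qquad\alpha_n=\|g_n\|_\Sp^2=(g_n,Y)_\Sp .
\]
Since $\|e_{k,x}\|_\Sp=1$, we have
\begin{equation}\label{step}
\alpha_n\le\alpha_{n-1}-|(g_{n-1},e_{k,s_n})_\Sp|^2 .
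\end{equation}

The non-negative operator $\E(e_{k,s_n}\otimes e_{k,s_n})$ commutes with the orthogonal group, so $Y$ is one of its eigenvectors. By the Funk--Hecke formula and the asymptotics of the Bessel function, the eigenvalue is
\[
\frac{c}{|A_n|}\int_{A_n}(k|x|)^{2-d}J_{\ell+d/2-1}(k|x|)^2\,dx\ \ge\ c_{k,\ell}\,r_n^{1-d},\qquad c_{k,\ell}>0 .
\]
As $g_{n-1}$ is independent of $s_n$, inequality \eqref{step} gives
\[
\E\alpha_n\le\E\alpha_{n-1}-c_{k,\ell}\,r_n^{1-d}\,\E\alpha_{n-1}^2 .
\]
Hence $\sum r_n^{1-d}\E\alpha_{n-1}^2<\infty$. The sequence $\alpha_n$ is non-increasing, so it tends to $0$ almost surely. It remains to let $Y$ run over an orthonormal basis and to apply Fubini's theorem in $k$.
\end{proof}

Let $\chi$ be the indicator of $\{\omega\in\Sp\mid|\omega_1|\ge1/2\}$, normalized so that $\|\chi\|_\Sp=1$.

\begin{theorem}\label{incompl}
If $\sum r_n^{1-d}<\infty$, then almost surely $\Pi_{k,S\cup S^*}\chi\ne\chi$ for all $k$ in a set of positive measure.
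\end{theorem}

\begin{proof}
\emph{Step 1: a stationary set containing $S$.} For $j\ge0$, let $n_j$ be the number of indices $n$ with $2^j\le r_n<2^{j+1}$. The corresponding shells lie in the cube $Q_j=[-2^{j+2},2^{j+2}]^d$ and satisfy $|A_n|\ge q|Q_j|$, where $q>0$ depends only on $d$.

Take independent points $t_{j,1},t_{j,2},\dots$ uniformly distributed in $Q_j$, independently for different $j$. We realize the $n_j$ points $s_n$ one after another: we scan this sequence onwards, and $s_n$ is the next term that falls in $A_n$. This gives the required joint law. The number $\nu_j$ of terms scanned has mean at most $n_j/q$ and variance at most $n_j/q^2$.

Fix $M\ge1$ and put $m_j=\lceil2n_j/q+M(j+1)^2\rceil$. By Chebyshev's inequality,
\[
\Prob(\nu_j>m_j)\le\frac{n_j/q^2}{(n_j/q+M(j+1)^2)^2}\le\frac1{qM(j+1)^2}.
\]
Define
\[
\Lambda=\bigcup_{j\ge0}\ \bigcup_{l\le m_j}\Big(\{t_{j,l},t_{j,l}^*\}+\{0\}\times2^{j+3}\Z^{d-1}\Big).
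\]
Then $S\cup S^*\subset\Lambda$ with probability at least $1-2/(qM)$.

Each period equals the side of the corresponding cube. Therefore the law of $\Lambda$ is invariant under all translations by $(0,y)$, $y\in\R^{d-1}$. Put $\Lambda(y,L)=\{x\in\Lambda\mid x'-y\in[-L,L]^{d-1}\}$. We have
\[
\E\,\#\Lambda(0,L)\le\Theta\,(2L)^{d-1},\qquad\Theta=2\sum_jm_j2^{-(j+3)(d-1)} .
\]
The assumption of the theorem gives $\Theta<\infty$.

\emph{Step 2: a trace estimate.} On each of the two caps where $\chi\ne0$, the variable $\omega'$ is a coordinate with bounded Jacobian. So Plancherel's theorem yields
\[
\int_{\R^{d-1}}|(g,\chi e_{k,(0,y)})_\Sp|^2dy\le Ck^{1-d}\|g\|_\Sp^2 .
\]
Summing over an orthonormal basis of the range of $\Pi_{k,X}$, we get, for every finite set $X$,
\begin{equation}\label{trace}
\int_{\R^{d-1}}\|\Pi_{k,X}(\chi e_{k,(0,y)})\|_\Sp^2\,dy\le Ck^{1-d}\,\#X .
\end{equation}

Multiplication by $e_{k,(0,y)}$ is unitary and takes $e_{k,x}$ to $e_{k,x+(0,y)}$. By stationarity, for $y\in[-L',L']^{d-1}$,
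\[
\E\|\Pi_{k,\Lambda(0,L)}\chi\|_\Sp^2=\E\|\Pi_{k,\Lambda(y,L)}(\chi e_{k,(0,y)})\|_\Sp^2\le\E\|\Pi_{k,\Lambda(0,L+L')}(\chi e_{k,(0,y)})\|_\Sp^2 .
\]
We average over these $y$, apply \eqref{trace}, and let first $L'$ and then $L$ tend to infinity. The result is
\[
\E\|\Pi_{k,\Lambda}\chi\|_\Sp^2\le C\Theta k^{1-d}.
\]

Integrate this over $k\in[k_0,k_0+1]$ and let $k_0\to\infty$. We see that the event ``$\Pi_{k,\Lambda}\chi=\chi$ for almost all $k$'' has probability zero. Hence the conclusion of the theorem fails with probability at most $2/(qM)$, and $M$ is arbitrary.
\end{proof}

\subsection{Isolating one source}

For a polynomial $P$ and $x\in\R^d$, define
\[
\beta_x(k^2)=\int_\Sp P(k\omega)e^{ik\omega\cdot x}\,d\omega .
\]
The integral is an even entire function of $k$, so $\beta_x$ is entire.

\begin{theorem}\label{poly}
Let $N(R)=O(R^{2d-2})$ and $L\ge4$. There is a constant $C_L\ge1$ such that almost surely the following holds. For every sufficiently large dyadic $R$ and every $l$ with $r_l\le2R$, there is a polynomial $P$, even in $\xi_1$, for which
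\begin{enumerate}
\item[\textup{(i)}] $\beta_{s_n}\equiv0$ whenever $n\ne l$ and $r_n\le LR$;
\item[\textup{(ii)}] $|P(\zeta)|\le\big(R(1+|\zeta|)\big)^{C_LR^2}$ for $\zeta\in\mathbb C^d$;
\item[\textup{(iii)}] $\big|\int_0^\infty e^{-k^2}\beta_{s_l}(k^2)k^{d-1}dk\big|=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\deg P\le m$, completing the square gives
\begin{equation}\label{gauss}
\int_0^\infty e^{-tk^2}\beta_x(k^2)k^{d-1}dk=c\,t^{-d/2}e^{-|x|^2/(4t)}Q(x,t),
\end{equation}
where
\[
Q(x,t)=\pi^{-d/2}\int_{\R^d}P\Big(\frac\eta{\sqrt t}+\frac{ix}{2t}\Big)e^{-|\eta|^2}d\eta .
\]
Odd moments of the Gaussian vanish, so $Q$ is a polynomial of degree at most $m$ in $1/t$. Thus the identity $\beta_x\equiv0$ imposes at most $m+1$ linear conditions on $P$.

The polynomials of degree at most $m$ that are even in $\xi_1$ form a space of dimension at least $(m+1)^d/(2\,d!)$. This exceeds $(m+1)N(LR)$ for some $m$ with $1\le m\le CR^2$. Hence there is $P\ne0$ satisfying (i). By Gaussian elimination, it can be chosen as a Borel function of the points $s_n$, $n\ne l$. In particular, it is independent of $s_l$.

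We have $Q(x,1)=(e^{\Delta/4}P)(ix/2)\not\equiv0$. Normalize $P$ so that the maximum of $|Q(\cdot,1)|$ on $[-1,1]^d$ equals $1$. Then the coefficients of $Q(\cdot,1)$ are bounded by $C^m$. Applying $e^{-\Delta/4}$ to each monomial, we obtain
\[
|P(\zeta)|\le(Cm)^m(1+|\zeta|)^m .
\]

By Proposition \ref{remez}, the part of $[-4R,4R]^d$ where $|Q(x,1)|\le R^{-4dm}$ has measure at most $CR^{-3d}$. The point $s_l$ lies in this cube, and its density is at most $1$. There are $O(R^{2d-2})$ admissible indices $l$. By the Borel--Cantelli lemma, almost surely $|Q(s_l,1)|>R^{-4dm}$ for all large dyadic $R$ and all these $l$.

By \eqref{gauss}, the left-hand side of (iii) is then at least $c\,e^{-4R^2}R^{-4dm}$. Dividing $P$ by that left-hand side gives (iii) and (ii).
\end{proof}

\subsection{Sampling near a sphere}

Assume \eqref{many}. The intensity of $S$ is $\rho=\sum_n|A_n|^{-1}1_{A_n}$. A point $x$ lies in $A_n$ iff $|x|/2\le r_n\le|x|$. Hence
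\begin{equation}\label{rho}
\rho(x)\ge c|x|^{d-2}\ln^p|x|\quad\text{for large }|x|.
\end{equation}
Fix $q$ with $1<q<(p-1)/(d-1)$. For large $R$ and a constant $M\ge1$, put
\[
K=R\ln^qR,\qquad r=MR,\qquad\nu=\sum_{|s_n|\ge R}\frac{\delta_{s_n}}{\rho(s_n)},\qquad\|f\|_\nu^2=\int|f|^2d\nu .
\]
For $\kappa\in[0,K]$, we equip $H^{1+d/2}$ with the norm
\[
\|f\|_{(\kappa)}^2=\int v_\kappa|\widehat f|^2d\xi,\qquad v_\kappa(\xi)=\big(1+r^2(|\xi|-\kappa)^2\big)\big(1+|\xi|/K\big)^d .
\]

\begin{theorem}\label{sampl}
Let \eqref{many} hold, and let $M$ be large enough, depending only on $d$. Then almost surely, for all large dyadic $R$, all $\kappa\in[0,K]$, and all $f\in H^{1+d/2}$,
\begin{equation}\label{samp}
\big|\,\|f\|_\nu^2-\|f\|^2\big|\le2^{-d-1}\|f\|_{(\kappa)}^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $B_R=\{|x|<R\}$, and fix a small $t>0$. Partition $\R^d$ into cubes $Q$ of side $r$, and put $\varrho_Q=\max(R,\operatorname{dist}(0,Q))$.

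\emph{Step 1: one cube.} Polar coordinates give $\int v_\kappa^{-1}d\xi\le CK^{d-1}/r$. So
\[
|f(x)|^2\le CK^{d-1}r^{-1}\|f\|_{(\kappa)}^2 .
\]
With respect to $\|\cdot\|_{(\kappa)}$, the form $\int_Q|f|^2d\nu$ is represented by a finite sum $Y=\sum y_n\otimes y_n$ with independent $y_n$. Its mean is the form $\int_{Q\setminus B_R}|f|^2dx$. Hence $\|\E Y\|\le1$ and $\tr\E Y\le C(Kr)^{d-1}$. By \eqref{rho},
\[
\|y_n\|_{(\kappa)}^2\le\frac{CK^{d-1}}{r\varrho_Q^{d-2}\ln^p\varrho_Q}\le\frac C{\ln^{\gamma}\varrho_Q},\qquad\gamma=p-q(d-1)>1 .
\]
By Proposition \ref{bern}, for large $R$ the estimate
\begin{equation}\label{cube}
\Big|\int_Q|f|^2d\nu-\int_{Q\setminus B_R}|f|^2dx\Big|\le t\|f\|_{(\kappa)}^2\quad\text{for all }f
\end{equation}
fails with probability at most $C(Kr)^{d-1}\exp(-c\ln^\gamma\varrho_Q)$.

These probabilities are summable over all dyadic $R$, all $Q$, and all $\kappa\in[0,K]\cap r^{-1}\Z$. Moving $\kappa$ by at most $1/r$ changes $v_\kappa$ by a factor of at most $3$. Thus almost surely \eqref{cube} holds with $3t$ in place of $t$, for all large dyadic $R$, all $Q$, and all $\kappa\in[0,K]$.

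\emph{Step 2: summation over cubes.} Fix $\theta\in C_c^\infty(\R^d)$ equal to $1$ on $[-1,1]^d$, and put $\theta_y(x)=\theta(x/r-y)$. If $y\in Q/r$, then $\theta_y=1$ on $Q$. We apply \eqref{cube} to $\theta_yf$, integrate over $y\in Q/r$, and sum over $Q$. By Plancherel's theorem,
\[
\Big|\,\|f\|_\nu^2-\int_{\R^d\setminus B_R}|f|^2dx\Big|\le3t\iint v_\kappa(\xi+\eta/r)\,|\widehat\theta(\eta)|^2|\widehat f(\xi)|^2\,d\eta\,d\xi\le Ct\|f\|_{(\kappa)}^2 .
\]
Here we used $v_\kappa(\xi+\eta/r)\le2(1+|\eta|)^{d+2}v_\kappa(\xi)$, so the last constant depends only on $d$.

\emph{Step 3: the ball $B_R$.} Let $g\in L^2$ be supported in $B_R$. Any sphere is covered by $2d$ graphs of bounded slope over coordinate hyperplanes. On each graph, use the Cauchy--Schwarz inequality in the transverse variable and Plancherel's theorem in the others. This shows that the surface integral of $|\widehat g|^2$ over the sphere is at most $CR\|g\|^2$. Therefore $\int v_\kappa^{-1}|\widehat g|^2d\xi\le C(R/r)\|g\|^2$. By duality,
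\[
\int_{B_R}|f|^2dx\le CM^{-1}\|f\|_{(\kappa)}^2 .
\]
Taking $t$ small and $M$ large, we obtain \eqref{samp}.
\end{proof}

\section{Examples}\label{s5}

\begin{example}
Let $r_n=n^{1/a}$, $a>0$, so that $N(R)=\lfloor R^a\rfloor$. Theorems \ref{thA}, \ref{thB}, and \ref{thC} give the following almost sure picture in every time $T>0$.
\begin{center}
\begin{tabular}{c|c|c}
&approximately controllable&null-controllable states\\\hline
$a<d-1$&no&only $0$\\
$d-1\le a\le2d-2$&yes&only $0$\\
$a>2d-2$&yes&all
\end{tabular}
\end{center}
\end{example}

\begin{example}
Let $d=2$. The system is almost surely approximately controllable for $r_n=n\ln(n+2)$, and almost surely not for $r_n=n\ln^{1+\varepsilon}(n+2)$, $\varepsilon>0$. So $O(R/\ln R)$ sources within distance $R$ can be enough.

In contrast, Neumann controls at all the boundary points $(0,m)$, $m\in\Z$, are not enough. Indeed, let $\widehat f(\xi)=|\xi_1|\operatorname{sgn}\xi_2$ on the set $\{7<|\xi|<8,\ |\xi_2|<2\pi\}$, and let $\widehat f=0$ elsewhere. The inner products in \eqref{ann} are multiples of $\int_{-2\pi}^{2\pi}e^{im\eta}\operatorname{sgn}\eta\,d\eta=0$.
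\end{example}

\begin{example}\label{ex3}
Exceptional configurations exist. If all points lie in the hyperplane $x_2=0$, the controls do not act on the part of the state that is odd in $x_2$. Then the conclusions of Theorem \ref{thC} and of the first half of Theorem \ref{thA} fail, however many points there are.

For $d\ge3$, the second half of Theorem \ref{thA} also has exceptions. Let $\{\theta_l\}$ be dense in the open half-sphere. Take the points $(m/\ln m)\theta_l$, $m\ge m_l$, with $m_l$ growing so fast that $\sum|s|^{1-d}<\infty$. If \eqref{ann} holds, then for almost all $k$ the entire function $y\mapsto(\widehat f(k\,\cdot),e_{k,y\theta_l})_\Sp$ has exponential type and zeros of infinite density. So it vanishes for every $l$, and $f=0$. The system is therefore approximately controllable. We do not know whether such an example exists for $d=2$.
\end{example}

\section{Proofs of theorems and auxiliary statements}\label{s6}

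\begin{proof}[Proof of Theorem \ref{thA}]
If the series diverges, Theorem \ref{compl} shows that \eqref{ann} forces $f=0$. If it converges, define
\[
\widehat f(k\,\cdot)=\chi-\Pi_{k,S\cup S^*}\chi\quad(k\le k_0),\qquad\widehat f(k\,\cdot)=0\quad(k>k_0).
\]
The projection commutes with the reflection $\omega\mapsto\omega^*$, so $f\in\HH$. This function satisfies \eqref{ann}. By Theorem \ref{incompl}, almost surely it is nonzero for large $k_0$. In both cases, Proposition \ref{crit} completes the proof.
\end{proof}

For Theorem \ref{thB}, we need a standard estimate of Harnack type.

\begin{lemma}\label{harn}
Let $F$ be holomorphic with $|F|\le1$ in the half-disc $\{|z|<1,\ \re z>0\}$. If $|z_0|\le1/2$ and $\re z_0>0$, then, with an absolute constant $C$,
\[
\int_{1/16}^{1/4}\ln|F(x)|\,dx\ \ge\ C\,\frac{\ln|F(z_0)|}{\re z_0}.
\]
\end{lemma}

\begin{proof}
We may assume that $F(z_0)\ne0$. The map $w=z/(1-z^2)$ takes the half-disc onto the right half-plane. The image $w_0$ of $z_0$ satisfies $|w_0|\le1$ and $\re w_0\ge\frac13\re z_0$. The image of $[1/16,1/4]$ is a compact interval $J\subset(0,\infty)$.

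The canonical factorization of bounded holomorphic functions gives
\[
-\ln|F|=a\re w+\int\mathcal K(w,\zeta)\,d\mu(\zeta),\qquad\mathcal K(w,\zeta)=\frac1{2\re\zeta}\ln\Big|\frac{w+\bar\zeta}{w-\zeta}\Big| .
\]
Here $a\ge0$, $\mu$ is a non-negative measure on the closed half-plane, and $\mathcal K$ is extended by continuity to $\re\zeta=0$. We have
\[
\frac{\re w}{|w+\bar\zeta|^{2}}\le\mathcal K(w,\zeta)\le\frac{\re w}{|w-\zeta|^{2}} .
\]
Hence $\mathcal K(w_0,\zeta)\ge(1+|\zeta|)^{-2}\re w_0$. Also $\int_J\mathcal K(w,\zeta)\,dw\le C(1+|\zeta|)^{-2}$: for $\zeta$ near $J$ this follows from the integrability of the logarithm, and otherwise from the upper bound. Comparing the two estimates proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}]
Let $L\ge4$ be a constant depending only on $d$, to be chosen at the end. We work on the event of Theorem \ref{poly}. In this proof, the constants $c$, $C$, $C_1$, $C_2$ depend only on $d$, and in particular not on $L$. The meaning of ``large $R$'' may depend on all the data.

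Suppose that $W(T)=0$ and $u\ne0$. Put
\[
U_n(z)=\int_0^Te^{-tz}u_n(T-t)\,dt .
\]
After multiplying $W$ by a constant, we have $|U_n(z)|\le1$ for all $n$ and $\re z\ge0$.

\emph{Step 1: choice of a scale.} Put $K(R)=3C_LR\ln R$. Let $b(R)$ be the largest $b\ge0$ such that
\begin{equation}\label{bdef}
|U_n(z)|\le e^{-b\re z}\qquad\text{whenever }r_n\le R,\ \ \re z\ge0,\ \ |z|\le K(R)^2 .
\end{equation}
This function is finite for large $R$ and non-increasing. Its limit is less than $T$. Otherwise each entire function $e^{Tz}U_n(z)$ would be bounded in both half-planes. It tends to $0$ as $z\to-\infty$, so it would vanish.

Put
\[
\varepsilon(R)=\sum_{j\ge0}2^{-j/2}\big(b(2^jR)-b(2^{j+1}R)\big).
\]
Then
\begin{equation}\label{slow}
b(R)-b(\gamma R)\le\sqrt\gamma\,\varepsilon(R),\qquad\gamma\ge1 .
\end{equation}
The sum of $\varepsilon(R)$ over large dyadic $R$ is finite by telescoping, while the sum of $1/\ln R$ is infinite. So $\liminf\varepsilon(R)\ln R=0$ along dyadic $R$. Hence there are arbitrarily large dyadic $R$ for which
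\begin{equation}\label{good}
\varepsilon(R)K^2\le h/100,\qquad\text{where }K=K(R),\quad h=KR .
\end{equation}

Fix such an $R$, and write $b=b(R)$ and $\sigma_n=r_n/R$. Let $\lambda>0$, $\re z\ge0$, and $|z|\le2\lambda^2K^2$. We use \eqref{bdef} at the radius $\gamma R$ with $\gamma=1+\sigma_n+2\lambda$, which is allowed because $K(\gamma R)\ge\gamma K$. By \eqref{slow}, \eqref{good}, and the inequality $\lambda^2\sqrt{\sigma_n}\le\lambda\sigma_n+\lambda^3$,
\begin{equation}\label{Ubound}
\ln|U_n(z)e^{bz}|\le\frac h{50}\lambda^2\sqrt{1+\sigma_n+2\lambda}\le h\Big(\frac{\lambda\sigma_n}{50}+1+\lambda^3\Big).
\end{equation}

\emph{Step 2: a source that is not small.} By the maximality of $b(2R)$, there are $l$ and $z_1$ such that $r_l\le2R$, $\re z_1>0$, $|z_1|\le K(2R)^2\le8K^2$, and
\[
\ln|U_l(z_1)|>-\big(b(2R)+K^{-2}\big)\re z_1 .
\]
Apply Lemma \ref{harn} to $F(z)=U_l(16K^2z)e^{16K^2b(4R)z}$ at the point $z_0=z_1/(16K^2)$. We have $|F|\le1$ by \eqref{bdef}, and $K^2(b(2R)-b(4R))\le h$ by \eqref{slow} and \eqref{good}. Since $\ln|F|\le0$, the lower bound of the lemma also holds on the subinterval $[1/16,1/8]$. As $b\ge b(4R)$, we get
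\begin{equation}\label{low1}
\frac1{K^2}\int_{K^2}^{2K^2}\ln|U_l(x)e^{bx}|\,dx\ge-Ch .
\end{equation}

Let $P$ be the polynomial of Theorem \ref{poly} for these $R$ and $l$, and put $\beta=\beta_{s_l}$. Recall that $h=3C_LR^2\ln R$ and $|s_l|\le4R$. For large $R$, property (ii) gives
\begin{equation}\label{Pbound}
\ln|P(\zeta)|\le h(1+\lambda)\ \ \text{if }|\zeta|\le2\lambda K,\qquad\ln|\beta(z)|\le h(1+7\lambda)\ \ \text{if }|z|\le2\lambda^2K^2 .
\end{equation}
In particular, $|\beta(k^2)|\le e^{8kR}$ for $k\ge K$. So the part $k\ge K$ of the integral in (iii) tends to $0$ as $R\to\infty$. Thus $|\beta|\ge c$ at some point of $[0,K^2]$. Lemma \ref{harn}, applied to $F(z)=e^{-22h}\beta(K^2(16z-1))$ and restricted to the subinterval $[1/8,3/16]$, yields
\begin{equation}\label{low2}
\frac1{K^2}\int_{K^2}^{2K^2}\ln|\beta(x)|\,dx\ge-Ch .
\end{equation}

\emph{Step 3: the test function.} Let $j=\lceil h\rceil$, and define the entire functions
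\[
G(z)=U_l(z)e^{bz}\beta(z),\qquad m(z)=e^{bz}\,\overline{G(\bar z)}\,(z/K^2)^j\,e^{-hz^2/K^4}.
\]
The function $\phi(x)=\int P(\xi)m(|\xi|^2)e^{ix\cdot\xi}d\xi$ belongs to the Schwartz class and is even in $x_1$. Identity \eqref{dual} becomes
\begin{equation}\label{ident}
2\sum_nI_n=-\langle W^0,e^{T\Delta}\phi\rangle,\qquad I_n=\int U_n(|\xi|^2)m(|\xi|^2)P(\xi)e^{is_n\cdot\xi}d\xi .
\end{equation}
In polar coordinates, property (i) shows that $I_n=0$ if $n\ne l$ and $r_n\le LR$. By \eqref{low1}, \eqref{low2}, and Jensen's inequality on $[K^2,2K^2]$,
\begin{equation}\label{main}
I_l=c\int_0^\infty|G(x)|^2(x/K^2)^je^{-hx^2/K^4}x^{d/2-1}dx\ \ge\ e^{-C_1h}.
\end{equation}

\emph{Step 4: distant sources.} Let $r_n>LR$ and $\theta=s_n/|s_n|$. We deform the contour in the variable $\xi\cdot\theta$, replacing $\xi$ by $\zeta=\xi+i|\xi|\theta/10$. Along the whole deformation, the number $z=\zeta\cdot\zeta$ satisfies
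\[
\re z\ge0,\qquad|z|\le2|\xi|^2,\qquad\re(z^2)\ge0.9|\xi|^4 .
\]
The integrand is entire, and the factor $e^{-hz^2/K^4}$ dominates the others at infinity. So the deformation is legitimate. Its Jacobian is at most $2$ in modulus.

Put $\lambda=|\xi|/K$. Then $|e^{is_n\cdot\zeta}|\le e^{-h\lambda\sigma_n/10}$. We use \eqref{Ubound} for the indices $n$ and $l$ (recall that $\sigma_l\le2$), together with \eqref{Pbound}. The integrand is then bounded by
\[
e^{Ch(1+\lambda^3)}\lambda^{2j}e^{-h\lambda\sigma_n/20}e^{-0.9h\lambda^4}\le e^{Ch}\lambda^{2j}e^{-h\lambda\sigma_n/20}e^{-h\lambda^4/2}.
\]
Since $h\le j\le2h$, we have $\lambda^{2j}e^{-h\lambda\sigma_n/20}\le(30/\sigma_n)^{2j}$. Hence $|I_n|\le e^{Ch}\sigma_n^{-2h}$ for large $R$. The polynomial bound on $N$ now gives
\begin{equation}\label{far}
\sum_{r_n>LR}|I_n|\le e^{Ch}L^{-h}\sum_{r_n>LR}\sigma_n^{-h}\le e^{C_2h}L^{-h}.
\end{equation}

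\emph{Step 5: the initial state.} For real $\xi$, the same bounds give
\[
|P(\xi)m(|\xi|^2)|e^{-T|\xi|^2}\le e^{Ch}\lambda^{2j}e^{-(T-b)K^2\lambda^2}e^{-h\lambda^4/2}\le e^{Ch}\Big(\frac j{(T-b)K^2}\Big)^je^{-h\lambda^4/2}.
\]
As $R\to\infty$, the number $T-b$ stays bounded below by a positive constant, and $j/K^2\to0$. By Plancherel's theorem, $|\langle W^0,e^{T\Delta}\phi\rangle|\le L^{-h}$ for large $R$.

Combining this with \eqref{ident}--\eqref{far}, we obtain
\[
e^{-C_1h}\le2e^{C_2h}L^{-h}
\]
for arbitrarily large $h$. This is false for $L=4e^{C_1+C_2}$. Therefore $u=0$. Then $e^{T\Delta}W^0=0$, and so $W^0=0$.
\end{proof}

For Theorem \ref{thC}, we return to the notation $K$, $r$, $\nu$ of Theorem \ref{sampl}. We put
\[
\tau=R/K=\ln^{-q}R,\qquad h=KR=\tau K^2=R^2/\tau .
\]

\begin{lemma}\label{obs}
Let $R$ be large, and let \eqref{samp} hold for all $\kappa\in[0,K]$ and $f\in H^{1+d/2}$. Then, with $C$ independent of $R$,
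\begin{equation}\label{obsin}
\|f\|^2\le e^{Ch}\int_0^\tau\|e^{t\Delta}f\|_\nu^2\,dt,\qquad f\in PW_K .
\end{equation}
Moreover, $\|f\|_\nu\le Ch\|f\|$ for $f\in PW_K$, and $\nu(Q)\le Cr^2$ for every unit cube $Q$.
\end{lemma}

\begin{proof}
The last two bounds follow from \eqref{samp} with $\kappa=0$, applied to $f\in PW_K$ and to the translates of a fixed bump function, respectively.

For $f\in PW_K$, we have $\|f\|_{(\kappa)}^2\le2^d\big(\|f\|^2+r^2\|(|D|-\kappa)f\|^2\big)$. So \eqref{samp} gives
\begin{equation}\label{hautus}
\|f\|^2\le2\|f\|_\nu^2+r^2\|(|D|-\kappa)f\|^2 .
\end{equation}
This holds for $\kappa\in[0,K]$. It then holds for all $\kappa\ge0$, because the last term increases for $\kappa\ge K$.

\emph{Step 1: observation of waves.} Fix an even Schwartz function $\psi\ge0$ on $\R$ such that $\widehat\psi$ has compact support, $\int\psi^2=1$, and $\int x^2\psi^2\le1/4$. The last condition is achieved by rescaling. Put
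\[
m_\kappa(k)=\psi(r(k-\kappa))+\psi(r(k+\kappa))=\frac2{r\sqrt{2\pi}}\int\widehat\psi(\sigma/r)e^{i\sigma\kappa}\cos(\sigma k)\,d\sigma .
\]
For $k,\kappa\ge0$, we have $|k-\kappa|\le k+\kappa$. Therefore
\[
\int_0^\infty m_\kappa(k)^2d\kappa\ge\frac1r,\qquad r^2\int_0^\infty(k-\kappa)^2m_\kappa(k)^2d\kappa\le\frac1{2r}.
\]
Apply \eqref{hautus} to $m_\kappa(|D|)f$, integrate over $\kappa\ge0$, and use Plancherel's theorem in $\kappa$:
\[
\frac{\|f\|^2}{2r}\le2\int_\R\|m_\kappa(|D|)f\|_\nu^2\,d\kappa=\frac8{r^2}\int|\widehat\psi(\sigma/r)|^2\|\cos(\sigma|D|)f\|_\nu^2\,d\sigma .
\]
Consequently,
\begin{equation}\label{wave}
\|f\|\le C\sup_{|\sigma|\le CR}\|\cos(\sigma|D|)f\|_\nu .
\end{equation}

\emph{Step 2: from waves to heat.} Let $\|f\|=1$. The function $y(z)=e^{z\tau\Delta}f$ is entire with values in $L^2(\nu)$, and $\|y(z)\|_\nu\le Che^{h|z|}$. Put $\varepsilon^2=\int_0^1\|y(z)\|_\nu^2\,dz$. We may assume that $\varepsilon\le1$.

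The primitive $\int_0^zy$ has norm at most $\varepsilon$ on $[0,1]$ and at most $e^{Ch}$ in the disc $|z|\le3$. By the two-constants theorem, its norm is at most $e^{Ch}\varepsilon^\alpha$ for $|z|\le2$, where $\alpha>0$ is absolute. Cauchy's inequalities give $\|y^{(n)}(0)\|_\nu\le n!\,e^{Ch}\varepsilon^\alpha$ for all $n\ge0$. Now
\[
\cos(\sigma|D|)f=\sum_{n\ge0}\frac{(\sigma^2/\tau)^n}{(2n)!}\,y^{(n)}(0),\qquad\frac{n!}{(2n)!}\le\frac1{n!}.
\]
So $\|\cos(\sigma|D|)f\|_\nu\le e^{\sigma^2/\tau+Ch}\varepsilon^\alpha$. Since $R^2/\tau=h$, estimate \eqref{wave} yields $1\le e^{Ch}\varepsilon^\alpha$. This implies \eqref{obsin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thC}]
We work on the event of Theorem \ref{sampl}. First we steer $W^0$ to zero for the equation $V_t=\Delta V+\mu(t)$ on $\R^d$, with $\mu(t)$ supported in $S$.

Let $R$ be a large dyadic number, and let $V^0\in L^2(\R^d)$. By Lemma \ref{obs} and the Lax--Milgram theorem, there is $f\in PW_K$ with $\|f\|\le e^{Ch}\|V^0\|$ such that
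\[
\int_0^\tau\!\!\int e^{t\Delta}f\ \overline{e^{t\Delta}g}\,d\nu\,dt=-\int(e^{\tau\Delta}V^0)\,\overline g\,dx\qquad\text{for all }g\in PW_K .
\]
Take $\mu(t)=(e^{(\tau-t)\Delta}f)\,\nu$ on $(0,\tau)$. Then the Fourier transform of $V(\tau)$ vanishes for $|\xi|<K$. By the Cauchy--Schwarz inequality on each unit cube, the last assertions of Lemma \ref{obs}, and \eqref{emb},
\[
[\mu(t)]\le e^{C_0h}\|V^0\|,\qquad\|V(\tau)\|_{H^{-d}}\le e^{C_0h}\|V^0\|,
\]
where $C_0\ge1$ does not depend on $R$.

Next we switch the control off for the time $8C_0\tau$. For large $R$, the $L^2$ norm of the resulting state is at most
\[
C(1+K^2)^{d/2}e^{-8C_0\tau K^2}e^{C_0h}\|V^0\|\le e^{-6C_0h}\|V^0\| .
\]

Starting from $W^0$, we perform this procedure successively with $R=2^j$, $j=j_0,j_0+1,\dots$ Let $\tau_j$ and $h_j$ be the parameters of stage $j$, and let $V_j$ be its initial state. Since $q>1$, we can choose $j_0$ so large that
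\[
T'=(1+8C_0)\sum_{j\ge j_0}\tau_j\le T\qquad\text{and}\qquad h_{j+1}\le5h_j\quad(j\ge j_0).
\]
Then $\|V_j\|\to0$ and $e^{C_0h_{j+1}}\|V_{j+1}\|\le\|V_j\|\le\|W^0\|$. Hence $[\mu(t)]$ is bounded on $(0,T')$, and $V(T')=0$ by continuity in $H^{-d}$. We put $\mu=0$ on $(T',T)$.

Finally, write $\mu(t)=\sum_nv_n(t)\delta_{s_n}$. The part of $V$ that is even in $x_1$ solves \eqref{sys} with the control $u_n=v_n/2$. It equals $W^0$ at $t=0$ and vanishes at $t=T$.
\end{proof}

\end{document}
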